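# On the fastest rates for restoring band-limited signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The restoration of a signal on the whole line from $2n+1$ noisy samples is considered. Pawlak and Rafajłowicz showed that their cardinal series estimates have mean integrated square error $O(n^{-1}\ln^{2/\alpha}n)$ for band-limited signals decaying like $e^{-a|t|^\alpha}$, $0<\alpha<1$. We determine how far such almost parametric rates can be improved. Let $G_n$ be nondecreasing, and allow any deterministic tuning with the sampling step at most the reconstruction step. The estimates attain the rate $G_n/n$ for some nonzero band-limited signal if and only if $\sum 1/(n\sqrt{G_n})<\infty$. Among all signals with $f,f'\in L^2$ the criterion is $\sum 1/(nG_n)<\infty$, and time-limited signals attain every such rate. In Gaussian noise the same two tests govern all estimators and all sequential sampling plans on nonzero classes defined by tail conditions, under a slack assumption which is automatic in the band-limited case. For the original class we also find the exact minimax constant in Gaussian noise.

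**Keywords:** band-limited functions, cardinal expansion, noisy data, lower bounds, integral test, uncertainty principle, sequential sampling.

## 1. Introduction and Preliminaries

Let $BL(\Omega)$ consist of the square integrable signals whose Fourier transform vanishes outside $[-\Omega,\Omega]$. For $h\le\pi/\Omega$ such a signal has the orthogonal expansion

$$f=\sum_k f(kh)s_k,\qquad s_k(t)=\operatorname{sinc}\big(\pi(t-kh)/h\big),\qquad \|s_k\|^2=h, \tag{1.1}$$

where $\operatorname{sinc}x=\sin x/x$ and $\|\cdot\|$ is the $L^2(\mathbb R)$ norm. Pawlak and Rafajłowicz [1] used (1.1) to restore $f$ from the data

$$y_j=f(j\tau)+z_j,\qquad |j|\le n, \tag{1.2}$$

where the $z_j$ are uncorrelated, with mean zero and variance $\sigma^2>0$. The error of an estimate $f_n$ is $\mathrm{MISE}(f_n)=E\|f_n-f\|^2$. Their fastest rate [1, Theorem 5] is $O(n^{-1}\ln^{2/\alpha}n)$, obtained for

$$f\in BL(\Omega),\qquad |f(t)|\le Me^{-a|t|^\alpha},\qquad 0<\alpha<1. \tag{1.3}$$

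Their concluding remarks suggest letting $h\to0$ in order to treat signals which are not band-limited. One may therefore ask how close to $1/n$ the error can come, with or without a band limit.

We answer this question completely for the estimates of [1]. Let $G_n>0$ be nondecreasing. The rate $G_n/n$ is attainable for some nonzero band-limited signal exactly when

$$\sum_n\frac1{n\sqrt{G_n}}<\infty. \tag{1.4}$$

It is attainable for some nonzero signal in $H^1=\{f:f,f'\in L^2\}$ exactly when

$$\sum_n\frac1{nG_n}<\infty \tag{1.5}$$

(Theorem 2). Thus $n^{-1}\ln^2n\,(\ln\ln n)^{p}$ is possible for a band-limited signal precisely for $p>2$. Without the band limit, $n^{-1}\ln n\,(\ln\ln n)^{p}$ is possible precisely for $p>1$. The lower bounds hold for every individual signal, even if the tuning is chosen with knowledge of that signal. In Section 5 we assume Gaussian noise and extend both tests to arbitrary estimators and sampling plans on tail classes. We also show there that, on the class (1.3), the estimates of [1] are asymptotically minimax, including the constant.

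Later work on the model (1.2) includes upper bounds for filtering estimates [2], [3], tests [4], and a random design version [5]. We know of no description of the fastest attainable rates there. The closest precedent is in density estimation, where band limitation permits the rate $1/n$ [6], [7]. In the present problem the samples must be spread over a growing window, and the answer is different. Minimax allocation of measurements in a sequence model is studied in [8].

The examples below use Ingham's products [9]. Lemma 6 is an energy version of uncertainty inequalities going back to Hirschman [10] and Bang [11]; see also [12] and, for recent work, [13]. We claim no novelty for these two tools. The contribution lies in the statistical lower bounds and the resulting criteria.

Signals are real unless stated otherwise. We write $f^B$ for the orthogonal projection of $f$ on $BL(B)$, and $\|f\|_{>x}$ for the $L^2$ norm of $f$ on $\{|t|>x\}$. For $f\ne0$ and $u\ge1$, the effective duration and bandwidth are

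$$T_f(u)=\min\{x:\|f\|_{>x}\le e^{-u}\|f\|\},\qquad W_f(u)=\min\{B:\|f-f^B\|\le e^{-u}\|f\|\}.$$

For $0\le u<1$ they are given their values at $1$. Both are positive and nondecreasing, and the Fourier transform interchanges them. Put

$$\Psi_f=T_f^2\,W_f .$$

For positive nondecreasing $T,W$ on $[1,\infty)$, the tail class $\mathcal C(T,W)$ consists of all $f\in H^1$ such that

$$\|f\|\le1,\qquad \|f\|_{>T(u)}\le e^{-u},\qquad \|f-f^{W(u)}\|\le e^{-u}\qquad(u\ge1).$$

In particular $\mathcal C(T,\Omega)\subset BL(\Omega)$. The constants $c,C>0$ may depend on the signal, the class and $\sigma$, but not on $n$ or on the tuning.

## 2. The Estimators

Let $A_j=((j-\frac12)\tau,(j+\frac12)\tau)$. The estimates of [1] are $\hat f=\sum_{|k|\le N}\hat c_ks_k$ and $\tilde f=\sum_{|k|\le N}\tilde c_ks_k$, where

$$\hat c_k=\frac1h\sum_{|j|\le n}y_j\int_{A_j}s_k,\qquad \tilde c_k=\frac\tau h\sum_{|j|\le n}y_js_k(j\tau).$$

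A *tuning* is any deterministic choice of $0<\tau\le h$ and $N\in\{0,1,\dots,\infty\}$. For $N=\infty$, $\tilde f$ is the low-pass filter estimate used in [2], [4]. We denote by $R_n(f)$ the infimum of the MISE at $f$ over both estimates and all tunings.

The two estimates can be treated together. Put

$$B=\pi/h,\qquad L=(n+\tfrac12)\tau,\qquad S=(N+\tfrac12)h,\qquad J=[-L,L],$$

and let $P$ be the orthogonal projection on the closed span of $\{s_k:|k|\le N\}$. Take $e_j=1_{A_j}$ for $\hat f$, and $e_j(t)=\operatorname{sinc}(\pi(t-j\tau)/\tau)$ for $\tilde f$. In both cases the $e_j$ are orthogonal and $\|e_j\|^2=\tau$. For $g\in BL(B)$, the number $\tau^{-1}\langle g,e_j\rangle$ is the average of $g$ on $A_j$ in the first case and, since $\tau\le h$, is $g(j\tau)$ in the second. Hence either estimate has the form

$$f_n=P\sum_{|j|\le n}y_je_j .$$

Let $\bar f=Ef_n$, and define the step functions

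$$f_\tau=\sum_{|j|\le n}f(j\tau)1_{A_j},\qquad Qg=\sum_{|j|\le n}\tau^{-1}\langle g,e_j\rangle1_{A_j}.$$

Then

$$\|Qg\|\le\|g\|,\qquad\|\bar f\|\le\|f_\tau\|,\qquad \langle\bar f,g\rangle=\langle f_\tau,Qg\rangle\ \text{ if } Pg=g. \tag{2.1}$$

If $g\in H^1$ and $x$ lies in a closed interval $A$ of length $l$, then

$$\int_A(g-g(x))^2\le l^2\int_Ag'^2,\qquad l\,g(x)^2\le\int_Ag^2+2l\int_A|gg'|. \tag{2.2}$$

The first inequality, together with $\|g'\|\le B\|g\|$ for $g\in BL(B)$, gives

$$\|f_\tau-f1_J\|\le\tau\|f'\|,\qquad\|Qg-g1_J\|\le\tau B\|g\|\quad(g\in BL(B)). \tag{2.3}$$

## 3. Error Bounds

We have $\mathrm{MISE}(f_n)=\mathrm{VAR}+\|f-\bar f\|^2$, where $\mathrm{VAR}=E\|f_n-\bar f\|^2$. The two terms are examined in turn.

### A. Variance

**Lemma 1:** For every tuning and $n\ge1$,

$$\frac{\sigma^2}{6\pi^3n}\,LB\min(L,S)\le\mathrm{VAR}\le\sigma^2\tau(2N+1).$$

**Proof.** Since the noise is uncorrelated,

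$$\mathrm{VAR}=\sigma^2\sum_{|j|\le n}\|Pe_j\|^2=\sigma^2\frac\tau h\sum_{|k|\le N}\|Qs_k\|^2 .$$

The upper bound follows from (2.1).

Suppose $|j|\le n$ and $|j\tau-kh|\le h/2$. Then $s_k\ge0$ on $A_j$, and $s_k\ge2/\pi$ at the midpoint and on at least half of $A_j$. Thus $Qs_k\ge1/\pi$ on $A_j$.

If $L\ge h/2$, at least $2\min(L,S)/(3h)$ integers $k$ satisfy $(|k|+\frac12)h\le\min(L,S)$. Each of them has at least $\lfloor h/\tau\rfloor\ge h/(2\tau)$ indices $j$ as above, so $\|Qs_k\|^2\ge h/(2\pi^2)$. If $L<h/2$, every $|j|\le n$ qualifies for $k=0$, so $\|Qs_0\|^2\ge2L/\pi^2$. In either case $\mathrm{VAR}\ge\sigma^2\tau\min(L,S)/(3\pi^2h)$. Finally, $\tau\ge L/(2n)$. ∎

### B. Bias

**Lemma 2:** If $f\in H^1$, then

$$\|f-\bar f\|^2\le\|f-Pf\|^2+\big(\tau\|f'\|+\tau B\|f\|+\|f\|_{>L}\big)^2 .$$

**Proof.** We have $\|f-\bar f\|^2=\|f-Pf\|^2+\|Pf-\bar f\|^2$. For $g=Pg$ of norm one, (2.1) gives

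$$\langle\bar f-Pf,g\rangle=\langle f_\tau-f1_J,Qg\rangle+\langle f1_J,Qg-g1_J\rangle-\langle f1_{J^c},g\rangle .$$

Now apply (2.3). ∎

A small bias does not force $S$ to cover the effective duration of $f$. For instance, $f=s_0$ is represented exactly with $N=0$, although its tails are long. The next lemma shows that a short cardinal sum which is small far away must already be fairly small just outside its nodes.

**Lemma 3:** Let $g=Pg$, $\|g\|\le1$, $\Lambda=L/S\ge10$ and $\|g\|_{>L}\le\varepsilon$. Then, for every integer $d\ge1$,

$$\|g\|_{>10S}\le2^{-d}+\varepsilon(14\Lambda)^d .$$

The proof is given in the appendix.

### C. MISE

**Lemma 4:** Given $T$ and $W$, there is a sequence of tunings for which both estimates have $\mathrm{MISE}=O\big(T(\ln n)^2W(\ln n)/n\big)$ at every $f\in\mathcal C(T,W)$.

**Proof.** Let $X=T(\ln n)$ and $B=W(\ln n)$; both are bounded away from zero. If $XB>\pi n$, a bounded MISE suffices, and we take $\tau=h=1$, $N=0$. Otherwise take $h=\pi/B$, $\tau=X/n\le h$ and $N=\lceil X/h\rceil$. Then $L,S\ge X$, and Lemma 1 gives $\mathrm{VAR}\le CX^2B/n$.

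Since $\|f^B\|_{>X}\le2/n$, the second inequality in (2.2) yields

$$\|f-Pf\|^2=\|f-f^B\|^2+h\sum_{|k|>N}f^B(kh)^2\le\frac5{n^2}+\frac{4\pi}n .$$

As $\tau B\le\pi$, the remaining term in Lemma 2 is at most $C(\tau B+n^{-2})\le CX^2B/n$. ∎

**Lemma 5:** Let $0\ne f\in H^1$ and $\nu>0$. Then $R_n(f)>0$ for all $n\ge1$, and for all large $n$

$$nR_n(f)\ge c\,\min\Big\{\ln^\nu n,\ \inf_{\ell=1,2,\dots}e^{\ell}\,\Psi_f\Big(\frac{\ln n}{30\ell}\Big)\Big\}. \tag{3.1}$$

**Proof.** Rescaling $f$ and $\sigma$, assume $\|f\|=1$. The Fourier transform of $f$ is integrable, so $f$ and all the $f^B$ are bounded by one constant $C$.

Consider a tuning with $\mathrm{MISE}\le1/4$. Since $\|f-Pf\|\le\|f-\bar f\|\le\frac12$, we have

$$\tfrac14\le\|f_\tau\|^2\le2LC^2,\qquad\tfrac14\le\|Pf\|^2=h\sum_{|k|\le N}f^B(kh)^2\le2SC^2,\qquad\|f^B\|\ge\tfrac12 .$$

Thus $L,S,B\ge c$. Lemma 1 now gives $n\,\mathrm{MISE}\ge cL$, and in particular $R_n(f)>0$.

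To prove (3.1) we may assume that $n\,\mathrm{MISE}\le\ln^\nu n$. Then $L\le C\ln^\nu n$, and for large $n$

$$\|f-\bar f\|+\tau\|f'\|\le n^{-2/5}.$$

Put $v=\ln n$. Since $\bar f\in BL(B)$, it follows that $B\ge W_f(v/6)$. By (2.1) and (2.3),

$$\|f1_J\|\ge\|\bar f\|-\tau\|f'\|\ge1-n^{-2/5}.$$

Hence $\|f\|_{>L}\le\sqrt2\,n^{-1/5}\le n^{-1/6}$, so that $L\ge T_f(v/6)$. If $L\le10S$, Lemma 1 gives $n\,\mathrm{VAR}\ge c\Psi_f(v/6)$. This implies (3.1), using $\ell=1$.

Suppose now that $\Lambda=L/S>10$, and let $\ell=\lceil\ln\Lambda\rceil$. Then $3\le\ell\le C\ln\ln n$. Apply Lemma 3 to $g=Pf$, with $\varepsilon=2n^{-1/6}$ and

$$d=\Big\lfloor\frac v{6\ln(28\Lambda)}\Big\rfloor\ge\frac v{18\ell}-1 .$$

This choice gives $n^{-1/6}(14\Lambda)^d\le2^{-d}$. Therefore, for large $n$,

$$\|f\|_{>10S}\le\|g\|_{>10S}+n^{-1/6}\le4\cdot2^{-d}\le e^{-v/(30\ell)} .$$

So $10S\ge T_f(v/(30\ell))$, and Lemma 1 gives

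$$n\,\mathrm{VAR}\ge c\Lambda S^2B\ge c\,e^\ell\,\Psi_f\big(v/(30\ell)\big).\qquad∎$$

For regularly growing $\Psi_f$ the two bounds meet. We write $a_n\asymp b_n$ if the ratio is bounded above and away from zero for large $n$.

**Theorem 1:** Let $0\ne f\in H^1$, and suppose that $\Psi_f(2u)\le C\Psi_f(u)$ for $u\ge1$. Then

$$R_n(f)\asymp\frac{T_f(\ln n)^2\,W_f(\ln n)}n .$$

**Proof.** The upper bound is Lemma 4, since $f/\|f\|\in\mathcal C(T_f,W_f)$. For some $\nu>0$, the hypothesis gives $\Psi_f(v)\le Cv^\nu$ and $\Psi_f(v)\le C\ell^\nu\Psi_f(v/(30\ell))$ for all $v,\ell\ge1$. The lower bound then follows from (3.1). ∎

## 4. Rate of Convergence

It remains to find how slowly $\Psi_f$ can grow. The next lemma says that each gain in accuracy requires a definite increase of the duration.

**Lemma 6:** For every nonzero complex $f\in L^2$ and $u\ge16$,

$$T_f(u)-T_f(u/8)\ge\frac u{8W_f(u)} . \tag{4.1}$$

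Consequently $\int_0^\infty\Psi_f^{-1}du<\infty$. If $f$ is band-limited, then also $\int_0^\infty T_f^{-1}du<\infty$ and $\int_0^\infty\Psi_f^{-1/2}du<\infty$.

The proof is given in the appendix. In the opposite direction we use Ingham's construction [9].

**Lemma 7:** Let $T>0$ be nondecreasing with $\int_1^\infty du/T(u)<\infty$, and let $\delta>0$. There is a real even $g\in BL(\delta)$ with $g(0)=1$ and $|g(t)|\le Ce^{-u}$ for $|t|\ge T(u)$, $u\ge1$. Moreover, $\mathcal C(T,\delta)$ contains a nonzero multiple of $g$, and $\mathcal C(\delta,T)$ contains a nonzero $C^\infty$ function supported in $[-\delta,\delta]$.

**Proof.** Choose $k_0\ge1$ with $\sum_{k\ge k_0}e/T(k)\le\delta/2$, and a real even Schwartz function $\phi\in BL(\delta/2)$ with $\phi(0)=1$. Put

$$g(t)=\phi(t)\prod_{k\ge k_0}\operatorname{sinc}\big(et/T(k)\big).$$

The partial products lie in $BL(\delta)$ and are dominated by $|\phi|$, so $g\in BL(\delta)$. If $|t|\ge T(u)$, each factor with $k\le u$ has modulus at most $1/e$. Hence $|g(t)|\le e^{k_0-u}|\phi(t)|$. Small multiples of $g$ and of its Fourier transform lie in the two classes. ∎

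We can now state the main result. No regularity of the tails is assumed.

**Theorem 2:** For every nonzero $f\in H^1$,

$$\sum_n\frac1{n^2R_n(f)}<\infty .$$

For every nonzero band-limited $f$,

$$\sum_n\frac1{n^{3/2}R_n(f)^{1/2}}<\infty .$$

Conversely, let $G_n>0$ be nondecreasing. If (1.4) holds, each $BL(\Omega)$ contains a nonzero $f$ with $R_n(f)=O(G_n/n)$. If (1.5) holds, there is a nonzero $C^\infty$ signal supported in $[-1,1]$ with $R_n(f)=O(G_n/n)$.

**Proof.** Take $\gamma=1$ in general and $\gamma=\frac12$ in the band-limited case. Lemma 5 with $\nu=3$ gives

$$\sum_n\frac{(nR_n(f))^{-\gamma}}n\le C+C\sum_{\ell\ge1}e^{-\gamma\ell}\sum_{n\ge2}\frac1n\Psi_f\Big(\frac{\ln n}{30\ell}\Big)^{-\gamma}.$$

By monotonicity the inner sum is at most $30\ell\int_0^\infty\Psi_f^{-\gamma}du$, which is finite by Lemma 6. Both series therefore converge.

Under (1.4), put $T(u)=G_{\lfloor e^u\rfloor}^{1/2}$. Then $\int_1^\infty du/T<\infty$, so $\mathcal C(T,\Omega)\ne\{0\}$ by Lemma 7. Lemma 4 gives the rate $G_n/n$ on this class. Under (1.5), argue in the same way with $W(u)=G_{\lfloor e^u\rfloor}$ and the class $\mathcal C(1,W)$. ∎

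As an illustration, take the pulse $f(t)=e^{-t^2}$. Here $T_f(u)\asymp W_f(u)\asymp\sqrt u$, so Theorem 1 gives $R_n(f)\asymp n^{-1}\ln^{3/2}n$. For a nonzero band-limited signal, (4.1) gives $\Psi_f(u)\ge cu^2$, and then (3.1) gives $R_n(f)\ge cn^{-1}\ln^2n$. The cardinal estimates thus restore a Gaussian pulse faster than any nonzero band-limited signal.

## 5. Arbitrary Estimators

In this section the errors are independent $N(0,\sigma^2)$ variables. A *scheme* prescribes, for each $n$, sampling instants $t_1,\dots,t_{2n+1}\in\mathbb R$ and a measurable estimate $f_n\in L^2$. One observes $y_i=f(t_i)+z_i$, and each $t_i$ may depend measurably on the earlier observations. Independent randomization is allowed; we condition on it throughout.

A scheme which always returns one fixed signal has no error at that signal. Lower bounds must therefore refer to a class.

**Assumption 1:** $\mathcal C(T/\lambda,W/\lambda)\ne\{0\}$ for some $\lambda>1$.

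If $g\in\mathcal C(T,W)$ and $\|g\|=e^{-u_0}>0$, then

$$T(u)\ge T_g(u-u_0),\qquad W(u)\ge W_g(u-u_0)\qquad(u\ge u_0+1). \tag{5.1}$$

In particular, $\mathcal C(T,\Omega)\ne\{0\}$ implies $\int_1^\infty du/T<\infty$ by Lemma 6, and hence $\mathcal C(T/2,\Omega/2)\ne\{0\}$ by Lemma 7. So every nonzero class $\mathcal C(T,\Omega)$ satisfies Assumption 1.

**Theorem 3:** Let Assumption 1 hold, and write $m=\lfloor\frac1{10}\ln n\rfloor$. There are $c>0$ and a probability measure $\mu$ on $\mathcal C(T,W)$ with the following property. For every scheme and $\mu$-almost every $f$,

$$\mathrm{MISE}(f_n)\ge\frac cn\min\{T(m)^2W(m),\,e^m\}\quad\text{for all large }n .$$

The use of a single prior for all $n$ follows the theory of individual lower bounds, see [14]. Sequential sampling is handled by a Gaussian mixture of likelihood ratios, as in [15].

**Proof.** *Step 1: a system of pulses.* Let $\delta=(1-1/\lambda)/2$ and $0\ne g_0\in\mathcal C(T/\lambda,W/\lambda)$. Convolve $g_0$ with a smooth probability density supported in $[-\delta T(1),\delta T(1)]$. Then multiply it by the Fourier transform of a smooth even probability density supported in $[-\delta W(1),\delta W(1)]$. The result $g$ is a nonzero real Schwartz function. By Minkowski's inequality it belongs to $\mathcal C((1-\delta)T,(1-\delta)W)$.

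The function $(x,\omega)\mapsto\int g(t)g(t-x)e^{i\omega t}dt$ is rapidly decreasing. Hence, for a large fixed $K$, the Gram matrix of the functions $g(t-jK)e^{ikKt}$, $j,k\in\mathbb Z$, has absolute off-diagonal row sums at most $\|g\|^2/2$. The real pulses $\psi_{jk}(t)=g(t-jK)\cos(kKt)$, $j,k\ge0$, consequently satisfy

$$\Big\|\sum\theta_{jk}\psi_{jk}\Big\|^2\ge\frac{\|g\|^2}4\sum\theta_{jk}^2,\qquad\sup_{t,k}\sum_j\psi_{jk}(t)^2\le C. \tag{5.2}$$

*Step 2: the prior.* For $r=1,2,\dots$ put

$$p_r=\lceil\min(\delta T(r)/K,e^r)\rceil,\qquad q_r=\lceil\min(\delta W(r)/K,e^r)\rceil,$$

and let $I_r=\{0\le j<p_r,\ 0\le k<q_r\}$, $I_0=\emptyset$. Then $|I_r|\le4e^{2r}$. For $(j,k)\in I_r\setminus I_{r-1}$, let $\theta_{jk}$ be uniform on $[-\eta_r,\eta_r]$, where $\eta_r=e^{-4r}/16$, all these variables being independent. Let $\mu$ be the law of $f=\sum\theta_{jk}\psi_{jk}$.

The series converges in $H^1$, because $\|\psi_{jk}'\|\le Ce^r$ on $I_r$. Also $\|\psi_{jk}\|\le1$, and $\sum_{r>u}|I_r|\eta_r\le e^{-u}/2$ for $u\ge0$. In particular $\sum|\theta_{jk}|\le\frac12$. A pulse indexed in $I_r$, $r\le u$, is shifted by at most $\delta T(u)$ in time and $\delta W(u)$ in frequency. Its tails beyond $T(u)$ and $W(u)$ therefore have norm at most $e^{-u}$. Splitting the series into $r\le u$ and $r>u$ shows that $f\in\mathcal C(T,W)$.

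*Step 3: the probability of a small error.* Fix a large $n$, and put $D=p_mq_m$ and $s=(p_m/n)^{1/2}$. Then $s\le\eta_m$. Divide the range of each $\theta_{jk}$, $(j,k)\in I_m$, into equal intervals of length between $s$ and $2s$. Condition on the intervals containing these coefficients, and on all the other coefficients. Then

$$f=f_0+\zeta^\top\psi,\qquad\psi=(\psi_{jk})_{(j,k)\in I_m},$$

where $f_0$ is fixed. The vector $\zeta$ is uniform on a box $\mathcal Q\subset\mathbb R^D$ of volume at least $s^D$, on which $|\zeta|^2\le s^2D$.

For any sequential plan, the likelihood ratio with respect to $f_0$ is $Z(\zeta)=\exp(\zeta^\top U-\frac12\zeta^\top\Gamma\zeta)$, where

$$U=\sigma^{-2}\sum_i(y_i-f_0(t_i))\psi(t_i),\qquad\Gamma=\sigma^{-2}\sum_i\psi(t_i)\psi(t_i)^\top .$$

By (5.2), $s^2\operatorname{tr}\Gamma\le CD$ whatever the instants are. Thus $\det(I+s^2\Gamma)\le(1+C)^D$.

Let $\bar Z$ be the integral of $Z$ against $N(0,s^2I)$. Its expectation $E_0$ under $f_0$ equals one. Completing the square gives

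$$\sup_{\zeta\in\mathbb R^D}Z(\zeta)e^{-|\zeta|^2/(2s^2)}=\det(I+s^2\Gamma)^{1/2}\,\bar Z .$$

Hence $\sup_{\mathcal Q}Z\le C_1^D\bar Z$ for a constant $C_1$.

Let $\hat\zeta^\top\psi$ be the projection of $f_n-f_0$ on the span of $\psi$. By (5.2), $\|f_n-f\|\ge\frac12\|g\|\,|\hat\zeta-\zeta|$. A ball of radius $\varepsilon s\sqrt D$ in $\mathbb R^D$ has volume at most $(\sqrt{2\pi e}\,\varepsilon s)^D$. Therefore

$$\Pr\{|\hat\zeta-\zeta|\le\varepsilon s\sqrt D\}\le s^{-D}E_0\int_{\mathcal Q}1\{|\hat\zeta-\zeta|\le\varepsilon s\sqrt D\}Z(\zeta)\,d\zeta\le\big(\sqrt{2\pi e}\,C_1\varepsilon\big)^D. \tag{5.3}$$

*Step 4: all large $n$ at once.* By (4.1) and (5.1), $T(m)W(m)\ge cm$. It follows that $D\ge c\ln n$. So a small fixed $\varepsilon$ makes (5.3) at most $n^{-2}$. Moreover,

$$ns^2D=p_m^2q_m\ge c\min\{T(m)^2W(m),e^m\}.$$

Remove the conditioning and sum over $n$. By Tonelli's theorem, for $\mu$-almost every $f$ the probabilities

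$$\Pr\nolimits_f\big\{n\|f_n-f\|^2\le c\min(T(m)^2W(m),e^m)\big\}$$

are summable. They are eventually below $\frac12$, which proves the theorem. ∎

If $T^2W$ has the doubling property of Theorem 1, this bound matches Lemma 4. For general tails we obtain the same tests as before.

**Corollary 1:** Let $G_n>0$ be nondecreasing. Call a class *restorable* if some scheme has $\mathrm{MISE}=O(G_n/n)$ at each of its members, with a constant that may depend on the member.

(a) Some nonzero class $\mathcal C(T,\Omega)$ is restorable if and only if (1.4) holds.

(b) Some class $\mathcal C(T,W)$ satisfying Assumption 1 is restorable if and only if (1.5) holds.

**Proof.** For sufficiency use Lemma 4 and the classes in the proof of Theorem 2. They satisfy Assumption 1 by Lemma 7.

For necessity, Theorem 3 gives $G_n\ge c\min\{T(m)^2W(m),e^m\}$ for large $n$. The sum of $1/n$ over the $n$ with a given $m$ is bounded. Hence

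$$\sum_n\frac1{nG_n^\gamma}\le C+C\sum_{m\ge1}\big(T(m)^2W(m)\big)^{-\gamma}.$$

By (5.1) and Lemma 6, this is finite for $\gamma=1$, and in case (a) also for $\gamma=\frac12$. ∎

We finally return to the hypothesis of [1, Theorem 5].

**Theorem 4:** Let $\mathcal A$ be the class of signals satisfying (1.3) for all $t$, with fixed $\Omega,M,a,\alpha$. As $n\to\infty$,

$$\inf_{\text{schemes}}\ \sup_{f\in\mathcal A}\mathrm{MISE}(f_n)=(1+o(1))\,\frac{2\sigma^2\Omega}{\pi}\,\frac{X^2}n,\qquad X=\Big(\frac{\ln n}{2a}\Big)^{1/\alpha}.$$

Both $\hat f$ and $\tilde f$ attain this value with $h=\pi/\Omega$, $\tau=X/n$ and $N=\lceil X/h\rceil$.

**Proof.** For this tuning, $\|f-Pf\|^2=h\sum_{|k|>N}f(kh)^2$ and $\|f\|_{>L}^2$ are both at most

$$2M^2\int_X^\infty e^{-2at^\alpha}dt=O(X^{1-\alpha}/n).$$

Lemmas 1 and 2 now give the upper bound, uniformly on $\mathcal A$.

For the lower bound, fix $0<\delta<\frac12$ and $\alpha<\beta<1$. Lemma 7 provides $g\in BL(\delta\Omega)$ with $g(0)=1$ and $|g(t)|\le Ce^{-|t|^\beta}$. Let $h'=\pi/((1-\delta)\Omega)$, and let $\mathcal E\subset BL(\Omega)$ be the span of

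$$\phi_k(t)=g(t-kh')\operatorname{sinc}\big(\pi(t-kh')/h'\big),\qquad|k|h'\le(1-2\delta)X .$$

Since $\phi_k(lh')$ equals $1$ for $l=k$ and $0$ otherwise, every $f\in\mathcal E$ equals $\sum f(kh')\phi_k$. The dimension of $\mathcal E$ is

$$D=(1+o(1))\,2(1-\delta)(1-2\delta)\Omega X/\pi .$$

Put $\rho=n^{-1/2+\kappa}$, where $0<2\kappa<1-(1-\delta)^\alpha$. We claim that the ball $\{f\in\mathcal E:\|f\|\le\rho\}$ lies in $\mathcal A$ for large $n$. Its members satisfy $|f|\le\rho\sqrt{\Omega/\pi}$, which gives (1.3) for $|t|\le(1-\delta)X$. For larger $|t|$ we have $|t-kh'|\ge\delta|t|$, so $|f(t)|\le CD\rho\,e^{-(\delta|t|)^\beta}$. This again gives (1.3), as $D\rho\to0$ and $\beta>\alpha$.

Write $f=\sum_l\theta_l\psi_l$ in an orthonormal basis of $\mathcal E$. Bessel's inequality for the reproducing kernel of $BL(\Omega)$ gives $\sum_l\psi_l(t)^2\le\Omega/\pi$. Give the $\theta_l$ independent densities $b^{-1}\cos^2(\pi\theta/2b)$ on $[-b,b]$, where $b=\rho/\sqrt D$. Each has Fisher information $\pi^2/b^2$.

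The score for $\theta_l$ is the martingale sum $\sigma^{-2}\sum_iz_i\psi_l(t_i)$. The average information in the data is thus $\mathcal I_l=\sigma^{-2}E\sum_i\psi_l(t_i)^2$. The van Trees inequality [16] bounds the Bayes risk for $\theta_l$ below by $(\mathcal I_l+\pi^2/b^2)^{-1}$. Summing over $l$ and using the Cauchy–Schwarz inequality, we obtain

$$\sup_{\mathcal A}\mathrm{MISE}(f_n)\ge\frac{D^2}{(2n+1)\Omega/(\pi\sigma^2)+\pi^2D^2/\rho^2}.$$

Here $D^2/\rho^2=o(n)$. Let $n\to\infty$ and then $\delta\to0$. ∎

## 6. Concluding Remarks

The duration of a signal enters the error twice, since it determines both the number of coefficients and the spacing of the samples. The bandwidth enters once. The uncertainty principle prevents both from growing slowly, and the asymmetry explains why (1.4) is more restrictive than (1.5).

Theorems 1 and 2 concern deterministic tunings and need only uncorrelated noise. Data-driven tunings, such as the selection of $N$ proposed in [1], are covered by Section 5. That section assumes Gaussian noise, and Theorem 3 allows an exceptional set of signals. We have not decided whether, for the particular selector of [1], the series in Theorem 2 converge at every nonzero signal. The corresponding tests in higher dimensions are also left open.

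## Appendix

**Proof of Lemma 3.** Write $g=\sum_{|k|\le N}c_ks_k$, so that $h\sum c_k^2\le1$. Then $g(t)=\sin(Bt)\,r(t)$, where

$$r(z)=\frac1B\sum_{|k|\le N}\frac{(-1)^kc_k}{z-kh}.$$

For complex $|z|\ge2S$, the Cauchy–Schwarz inequality gives $|r(z)|\le2\sqrt{2S}/(\pi|z|)\le\sqrt S/|z|$. Hence

$$\varphi(w)=z\,r(z)/\sqrt S,\qquad z=2S/w,$$

is analytic and bounded by $1$ on the closed unit disc.

Since $L\ge5h$, we have $|\sin Bt|\ge\frac12$ on a subset of $[L,2L]$ of measure at least $4L/9$. By Chebyshev's inequality, $|g|\le3\varepsilon/\sqrt L$ on $[L,2L]$ outside a set of measure at most $L/9$. Thus $|r|\le6\varepsilon/\sqrt L$ on a compact subset of $[L,2L]$ of measure at least $L/3$. Its image $E\subset(0,\frac15]$ under $w=2S/t$ has measure at least $1/(6\Lambda)$, and $|\varphi|\le12\varepsilon\sqrt\Lambda$ on $E$.

We now use a standard interpolation argument (compare [12, Section 4]). Choose $w_1<\dots<w_d$ in $E$ with gaps at least $1/(6\Lambda d)$. Let $p$ be the polynomial of degree less than $d$ interpolating $\varphi$ at these points. For $|w|\le\frac15$, Hermite's remainder formula gives

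$$|\varphi(w)-p(w)|=\Big|\frac1{2\pi i}\oint_{|\xi|=1}\frac{\varphi(\xi)}{\xi-w}\prod_{l=1}^d\frac{w-w_l}{\xi-w_l}\,d\xi\Big|\le\frac54\,2^{-d}.$$

Lagrange's formula and the inequality $d^{d-1}/(d-1)!\le e^{d-1}$ give

$$|p(w)|\le12\varepsilon\sqrt\Lambda\,\Big(\frac25\cdot6\Lambda d\Big)^{d-1}\frac{2^{d-1}}{(d-1)!}\le\varepsilon(14\Lambda)^d .$$

For $|t|>10S$ we have $|g(t)|\le|\varphi(2S/t)|\sqrt S/|t|$, and $\int_{|t|>10S}St^{-2}dt=\frac15$. The lemma follows. ∎

**Proof of Lemma 6.** Assume $\|f\|=1$. Put $x=T_f(u)$, $B=W_f(u)$, $g=f^B$ and $\varepsilon=2e^{-u}$, so that $\|g\|_{>x}\le\varepsilon$. For $\phi\in L^2(x,\infty)$ of norm one, the function

$$H(z)=\int_x^\infty g(t+z)\overline{\phi(t)}\,dt$$

is entire. It satisfies $|H(z)|\le e^{B|\operatorname{Im}z|}$ everywhere, and $|H(z)|\le\varepsilon$ for real $z\ge0$. The two-constants theorem, applied to the bounded functions $e^{\pm iBz}H(z)$ in the upper and lower half-planes, gives

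$$\ln|H(z)|\le B|\operatorname{Im}z|+(1-|\arg z|/\pi)\ln\varepsilon .$$

On the circle $|z+d|=d$, the mean of $|\operatorname{Im}z|$ is $2d/\pi$ and the mean of $|\arg z|$ is $3\pi/4$. By subharmonicity, $|H(-d)|\le e^{2Bd/\pi}\varepsilon^{1/4}$.

Take $d=u/(8B)$ and maximize over $\phi$. The norm of $g$ on $(x-d,\infty)$ is then at most $2^{1/4}e^{-0.17u}$. The same holds on $(-\infty,d-x)$. On the union of these half-lines, the norm of $f$ is therefore at most

$$2^{3/4}e^{-0.17u}+e^{-u}\le e^{-u/8}\qquad(u\ge16).$$

As $\|f\|=1$, this forces $x>d$, and $T_f(u/8)\le x-d$. This is (4.1).

Let $T_k=T_f(8^k)$ and $W_k=W_f(8^k)$. For $k\ge2$, (4.1) reads $8^{k-1}/W_k\le T_k-T_{k-1}$. Hence

$$\int_{64}^\infty\frac{du}{\Psi_f(u)}\le\sum_{k\ge2}\frac{7\cdot8^k}{T_k^2W_k}\le56\sum_{k\ge2}\frac{T_k-T_{k-1}}{T_k^2}\le\frac{56}{T_1}.$$

Applied to the Fourier transform of $f$, (4.1) gives $8^{k-1}/T_k\le W_k-W_{k-1}$. If $f\in BL(\Omega)$, then $W_k\le\Omega$, and summation gives $\int_{64}^\infty du/T_f\le56\,\Omega$. Since $\Psi_f^{1/2}\ge W_f(1)^{1/2}T_f$, the last assertion follows. ∎

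## References

[1] M. Pawlak and E. Rafajłowicz, "On restoring band-limited signals," *IEEE Trans. Inform. Theory*, vol. 40, 1994.

[2] M. Pawlak and U. Stadtmüller, "Recovering band-limited signals under noise," *IEEE Trans. Inform. Theory*, vol. 42, 1996.

[3] M. Pawlak, E. Rafajłowicz and A. Krzyżak, "Postfiltering versus prefiltering for signal recovery from noisy samples," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[4] N. Bissantz, H. Holzmann and A. Munk, "Testing parametric assumptions on band- or time-limited signals under noise," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[5] W. Popiński, "Orthogonal series estimation of band-limited regression functions," *Applicationes Mathematicae*, vol. 41, 2014.

[6] G. S. Watson and M. R. Leadbetter, "On the estimation of the probability density, I," *Ann. Math. Statist.*, vol. 34, 1963.

[7] K. B. Davis, "Mean integrated square error properties of density estimates," *Ann. Statist.*, vol. 5, 1977.

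[8] E. Belitser, "Pinsker bound under measurement budget constrain: optimal allocation," arXiv:1509.09286.

[9] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, 1934.

[10] I. I. Hirschman, "On the behaviour of Fourier transforms at infinity and on quasi-analytic classes of functions," *Amer. J. Math.*, vol. 72, 1950.

[11] T. Bang, "The theory of metric spaces applied to infinitely differentiable functions," *Math. Scand.*, vol. 1, 1953.

[12] F. Nazarov, M. Sodin and A. Volberg, "Lower bounds for quasianalytic functions, I. How to control smooth functions?," arXiv:math/0208233.

[13] L. Neyt, "Optimal Beurling–Hörmander-type uncertainty principles and nontriviality of Gelfand–Shilov spaces," arXiv:2611.26041.

[14] A. Antos, L. Györfi and M. Kohler, "Lower bounds on the rate of convergence of nonparametric regression estimates," *J. Statist. Plann. Inference*, vol. 83, 2000.

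[15] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Advances in Neural Information Processing Systems*, vol. 24, 2011.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
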